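\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tOm}{\tilde{\Omega}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{The Communication Complexity of Training Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Distributed gradient boosting systems exchange a summary of the data for every split they make. We determine how much communication the whole training task needs. Let a dataset with $d$ features be partitioned arbitrarily among $k\ge2$ nodes. For every fixed depth $h$, minimizing the logistic or squared loss to within $\eps$ over depth-$h$ tree ensembles of total leaf weight at most one takes
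$$
\tilde\Theta\left(\min\left\{\frac{\sqrt{k}\,d^{(h+1)/2}}{\eps},\ \frac{d^{(h+2)/2}}{\eps^{3/2}},\ \frac{d}{\eps^2}\right\}\right)
$$
bits. The upper bound uses $O(\log\log(1/\eps))$ rounds, and the lower bound allows unlimited interaction. We also show that the same loss can be reached with polynomially fewer bits if the output may have unbounded weight.
\end{abstract}

\section{Introduction}

Gradient boosting decision tree (GBDT) \cite{friedman} fits a sum of shallow trees by repeatedly searching for splits that correlate with the current gradients. When the data is spread over $k$ nodes, every search costs communication. Huang and Yi \cite{source} gave two ways to reduce this cost: a weighted sample of the instances, and a weighted quantile summary that needs only $O(\sqrt k/\eps)$ words per feature.

These guarantees concern one split, whereas the purpose of training is an ensemble with small loss. They leave open whether the cost must be paid again for each tree, how it depends on the depth, and when a summary is better than a sample. In this paper we answer these questions for ensembles of bounded total leaf weight, the class associated with early-stopped boosting \cite{rosset} and with $\ell_1$-regularized XGBoost \cite{ki}. For depth $h$, weight one and excess loss $\eps$, the results are as follows.

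\begin{itemize}
\item A protocol that trains the entire ensemble with $\tO(\sqrt k\,d^{(h+1)/2}/\eps)$ bits when $k\le d/\eps$ (Theorem~\ref{thm:upper}). For stumps, this is the cost of building a single quantile summary per feature.
\item A lower bound showing that, for all $k\ge2$, all $d$ and all small $\eps$, either this protocol or collecting a uniform sample is optimal up to logarithmic factors (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}). In particular, nothing improves on sending raw instances once $kd^{h-1}\ge1/\eps^2$.
\item A protocol that reaches the same loss with $\tO(kd^{h/2}/\sqrt\eps+d/\eps)$ bits by returning an ensemble of larger weight (Theorem~\ref{thm:free}). Its first term is optimal when $d^h\ll1/\eps$ and $k\le d/\eps$ (Theorem~\ref{thm:freelower}).
\end{itemize}

The protocols optimize over the whole class and do not simulate greedy tree growing. Only communication is optimized: the coordinator keeps a weight for every possible leaf.

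\section{Related Work}

XGBoost \cite{xgboost} proposes splits from weighted quantiles, LightGBM \cite{lightgbm} samples by gradient magnitude, and Meng {\em et al.\/} \cite{meng} let nodes with identically distributed data vote on features. The $\sqrt k/\eps$ bound for quantiles is due to Huang {\em et al.\/} \cite{hwyl}, and Woodruff and Zhang \cite{wz} proved the lower bound $\Omega(\min\{\sqrt k/\eps,1/\eps^2\})$. Ta and Vu \cite{tavu} obtain nearly tight space bounds for one split in a stream.

For upper bounds, the closest result is the distributed $\eps$-approximation of Huang and Yi \cite{hy}. The squared loss of an ensemble is determined by box counts, so their result gives cost $\tO(\sqrt k/\eps)$ for that loss when $d$ is constant. We obtain the optimal dependence on $d$ and handle other smooth losses. Distributed boosting for the zero-one loss \cite{balcan,cbc} has cost polylogarithmic in $1/\eps$, but assumes realizability or loses a constant factor in the error. Kane {\em et al.\/} \cite{kane} show that such a cost is impossible for agnostic learning in general.

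For lower bounds, Braverman {\em et al.\/} \cite{bgmnw} treat sparse mean estimation, Acharya {\em et al.\/} \cite{adfs} treat $\ell_1$-bounded linear models under one-way protocols, and Liberty {\em et al.\/} \cite{liberty} find regimes where sampling is an optimal sketch for itemset frequencies. Dagan and Shamir \cite{dagan} prove that detecting an $h$-wise correlation takes $\tOm(d^h)$ bits when the correlation is sufficiently small. We need a bound for loss minimization, and one that stays tight up to the point where sampling takes over.

Our protocols use several known ideas: variance reduction around an anchor \cite{svrg}, running the inner optimization on one machine \cite{dsvrg,edsl}, exponential weights with a known linear term \cite{rs}, Maurey's sparsification \cite{pisier,adfs}, and descent along random directions \cite{ns}.

\section{Weighted Leaf Summary}

An instance is a pair $(x,y)$, where $x\in\{0,\ldots,U-1\}^d$, $U$ is a power of two, and $y$ takes at most $U$ values. The dataset is a multiset $\cD=\cD_1\cup\cdots\cup\cD_k$, and node $i$ holds $\cD_i$, which may be empty. A coordinator knows the sizes $|\cD_i|$ and has a private channel to each node. We count all bits sent in either direction. The depth $h\le d$ is a constant, and $\tO,\tOm$ hide factors $\log^{O(h)}$ of the parameters other than $|\cD|$. The coordinator can draw a uniform instance of $\cD$ for $\tO(d)$ bits.

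For functions of an instance, $\ip fg$ is the average of $fg$ over $\cD$, and $\|f\|^2=\ip ff$. For vectors, the same symbols are Euclidean.

\begin{definition}
A \emph{leaf} is the indicator of a conjunction of at most $h$ tests of the form $x_j\le v$ or $x_j>v$. An \emph{ensemble} is a linear combination $F=\sum_f w_ff$ of leaves, that is, a sum of depth-$h$ trees. Its \emph{weight} is the minimum of $\sum_f|w_f|$ over its representations. For $B\ge1$, $\cK_B$ is the set of ensembles of weight at most $B$.
\end{definition}

A \emph{cell} is the indicator of a conjunction of $h$ conditions, each placing one feature in a dyadic interval (possibly the whole range). Let $\cC$ be the set of cells, $\lambda=1+\log_2U$ and $\nu=(d\lambda)^h$. Then $|\cC|\le(2dU)^h$, each point lies in at most $\nu$ cells, and each leaf is a sum of at most $\lambda^h$ cells.

\begin{lemma}\label{lem:bernstein}
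(Bernstein Inequality)
Let $|X|\le b$ and $\E X^2\le v$. With probability at least $1-\delta$, the mean of $s$ independent copies of $X$ is within
$O\big(\sqrt{v\log(2/\delta)/s}+b\log(2/\delta)/s\big)$ of $\E X$.
\end{lemma}

\begin{theorem}\label{thm:summary}
Let $g(x,y)\in[-1,1]$ be a function known to all parties, and let $0<\gamma<1$. With $O(1)$ rounds and $\tO(\sqrt{kd^{h+1}}/\gamma)$ bits, the coordinator can compute estimates $\tilde G(f)$ for all leaves $f$ such that
$$
\E\max_f|\tilde G(f)-\ip gf|\le\gamma.
$$
\end{theorem}

\begin{proof}
Put $\mu=\gamma\sqrt{k\nu/d}\ge\gamma$ and $\gamma'=\gamma/(2\lambda^h)$. The coordinator draws $\tO(\lceil1/\mu\rceil)$ instances and calls a cell \emph{heavy} if it contains at least a $\mu/2$ fraction of them. There are at most $2\nu/\mu$ heavy cells. By Lemma~\ref{lem:bernstein} and a union bound, with probability $1-\gamma/8$ they include every cell containing at least a $\mu$ fraction of $\cD$.

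For each heavy cell $Q$, the coordinator asks every node for its local average of $gQ$ to precision $\gamma'$. For all other cells it uses the mean of $gQ$ over one fresh sample of size $\tO(\mu/\gamma^2)$. These cells have $\|gQ\|^2\le\mu$, so with probability $1-\gamma/8$ all the errors are at most $\gamma'$.

Let $\tilde G(f)$ be the sum of the estimates over the cells of $f$, truncated to $[-1,1]$. The maximum error is at most $\gamma/2$ with probability $1-\gamma/4$, and is always at most $2$. The cost is $\tO(k\nu/\mu+d\mu/\gamma^2)=\tO(\sqrt{kd\nu}/\gamma)$.
\end{proof}

The coordinator must also send models to the nodes. Sampling $B^2/\eps$ leaves would be too expensive for this, so we round in the cell basis.

\begin{lemma}\label{lem:round}
Let $\tau=\sqrt{\eps/\nu}$ and $R=\lceil\lambda^hB/\tau\rceil=\tO(B\sqrt{d^h/\eps})$. Let $\cN$ be the set of functions $\tau\sum_Qa_QQ$ with $a\in\mathbb Z^{\cC}$ and $\|a\|_1\le R$. Every $F\in\cK_B$ has a random rounding $\hat F\in\cN$ such that $\E\hat F(x)=F(x)$ and $\operatorname{Var}\hat F(x)\le\eps$ for all $x$. It can be described with $\tO(R)$ bits.
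\end{lemma}

\begin{proof}
Write $F=\tau\sum_Qb_QQ$ with $\|b\|_1\le R$. Round $b$ toward zero to get $a$, and let $r=b-a$. The integer $s=R-\|a\|_1$ is at least $\|r\|_1$. Add to $\tau\sum_Q a_QQ$ a sum of $s$ independent terms, each equal to $\tau\operatorname{sign}(r_Q)Q$ with probability $|r_Q|/s$, and to zero with the remaining probability. The result is unbiased, and its variance at $x$ is at most $\tau^2\sum_Q|r_Q|Q(x)\le\tau^2\nu=\eps$.
\end{proof}

\section{Ensemble Training}

Let $\ell(y,u)$ be a loss whose derivative $\ell'$ in $u$ is nondecreasing, $1$-Lipschitz and bounded by $1$ in absolute value. The logistic loss $\ln(1+e^{-yu})$ is an example. For $B=1$ and $|y|\le1$, so is the squared loss $(y-u)^2/4$, since it can be continued linearly outside $[-1,1]$ without changing it on $\cK_1$.

Let $L(F)$ be the average of $\ell(y,F(x))$ over $\cD$, let $F^*$ minimize $L$ over $\cK_B$, and put $\gap(F)=L(F)-L(F^*)$. Assume $\eps\le1/4$.

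\begin{definition}
In \emph{bounded-weight training}, the coordinator must output $F\in\cK_B$ with $\gap(F)\le\eps$, with probability at least $2/3$. In \emph{unbounded-weight training}, the output may be any ensemble with $\gap(F)\le\eps$.
\end{definition}

Write $g_F(x,y)=\ell'(y,F(x))$ and $g^*=g_{F^*}$. A convex function with $1$-Lipschitz derivative satisfies $(\ell'(u)-\ell'(v))^2\le2[\ell(u)-\ell(v)-\ell'(v)(u-v)]$. Since $\ip{g^*}{F-F^*}\ge0$ on $\cK_B$, averaging gives
\begin{equation}\label{eq:coco}
\|g_F-g^*\|^2\le2\gap(F)\qquad\text{for }F\in\cK_B.
\end{equation}

\subsection{Basic Learner}

Let $\cA$ be the set of leaves and their negatives, so that $\cK_B$ consists of the functions $B\sum_{f\in\cA}p(f)f$ with $p$ a distribution. The basic learner runs at the coordinator. It is given a real function $g$, called the \emph{anchor}, and estimates $\tilde G(f)$ of $\ip gf$, with $\tilde G(-f)=-\tilde G(f)$. It draws $T$ fresh instances $(x_t,y_t)$ in one round, and for $t=1,\ldots,T$ sets
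\begin{gather*}
p_t(f)\propto\exp\Big(-\frac\eta B\Big[t\tilde G(f)+\sum_{s<t}u_s(f)\Big]\Big),\qquad F_t=B\sum_{f\in\cA}p_t(f)f,\\
u_t(f)=\big(g_{F_t}(x_t,y_t)-g(x_t,y_t)\big)f(x_t).
\end{gather*}
It returns $\bar F=\frac1T\sum_tF_t$. Thus one summary serves all $T$ boosting steps, and the sample only has to account for the change in the gradients.

\begin{lemma}\label{lem:learner}
Let $e=\max_f|\tilde G(f)-\ip gf|$ and $0<\eta\le1/4$. Then
$$
\E\gap(\bar F)\le\frac{2B^2\ln|\cA|}{\eta T}+2\eta\|g-g^*\|^2+4Be.
$$
\end{lemma}

\begin{proof}
Let $S_t=t\tilde G+\sum_{s\le t}u_s$ and $\Phi(S)=-\frac B\eta\ln\big(\frac1{|\cA|}\sum_f\exp(-\eta S(f)/B)\big)$. The function $\Phi$ is concave and has gradient $p_t$ at $S_{t-1}+\tilde G$. Concavity and Hoeffding's lemma give, respectively,
\begin{align*}
\Phi(S_{t-1}+\tilde G)-\Phi(S_{t-1})&\ge\ip{p_t}{\tilde G},\\
\Phi(S_t)-\Phi(S_{t-1}+\tilde G)&\ge\ip{p_t}{u_t}-\tfrac\eta{2B}\|u_t\|_\infty^2.
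\end{align*}
Let $p^*$ represent $F^*$. Since $\Phi(0)=0$ and $\Phi(S_T)\le\ip{p^*}{S_T}+\frac B\eta\ln|\cA|$,
\begin{equation}\label{eq:regret}
\sum_t\ip{\tilde G+u_t}{p_t-p^*}\le\frac B\eta\ln|\cA|+\frac\eta{2B}\sum_t\|u_t\|_\infty^2.
\end{equation}
Given the past, the mean of $\tilde G(f)+u_t(f)$ is within $e$ of $\ip{g_{F_t}}f$. By convexity of $L$, term $t$ on the left therefore has expectation at least $\E\gap(F_t)/B-2e$. By \eqref{eq:coco},
$$
\E\|u_t\|_\infty^2\le\E\|g_{F_t}-g\|^2\le4\E\gap(F_t)+2\|g-g^*\|^2.
$$
With $\Delta=\frac1T\sum_t\E\gap(F_t)$, inequality \eqref{eq:regret} becomes
$$
\Delta\le\frac{B^2\ln|\cA|}{\eta T}+2\eta\Delta+\eta\|g-g^*\|^2+2Be.
$$
The lemma follows from $2\eta\le1/2$ and $\E\gap(\bar F)\le\Delta$.
\end{proof}

\subsection{Distributed Protocols}

\subsubsection{Bounded Weight}

\textbf{The protocol}. Start with $g=0$, and let $s_r=441\,\eps^{-2^{-r}}$. For $r=0,1,\ldots,\lceil\log_2\log_2(1/\eps)\rceil$, do the following. \textbf{(1)} Build the summary of Theorem~\ref{thm:summary} for $g$ with $\gamma=\eps/B$. \textbf{(2)} Run the basic learner with $T=\lceil B^2\ln|\cA|/\eps\rceil$ and $\eta=s_r^{-1/2}$, obtaining $\bar F$. \textbf{(3)} Send a rounding $\hat F$ of $\bar F$ to all nodes, and set $g=g_{\hat F}$. The output is the last $\bar F$.

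\begin{theorem}\label{thm:upper}
Bounded-weight training can be solved within each of the following bounds.
\begin{enumerate}
\item[(a)] $\tO\big(B\sqrt{kd^{h+1}}/\eps+kB\sqrt{d^h/\eps}+dB^2/\eps\big)$ bits, in $O(\log\log(1/\eps))$ rounds.
\item[(b)] $\tO(dB^2/\eps^2)$ bits, by collecting a uniform sample.
\item[(c)] $\tO\big((B+1/\alpha)Bd^{(h+2)/2}/\eps^{3/2}\big)$ bits, by collecting a uniform sample, if $\ell$ is $\alpha$-strongly convex on $[-B,B]$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to reach gap $O(\eps)$, either in expectation or with probability $2/3$, and then rescale $\eps$.

(a) We show by induction that $\E\|g-g^*\|^2\le\eps s_r$ at the start of phase $r$. This holds for $r=0$ because $|g^*|\le1$. If it holds for $r$, Lemma~\ref{lem:learner} gives
$$
\E\gap(\bar F)\le4\eps\sqrt{s_r}+4\eps\le5\eps\sqrt{s_r}.
$$
By Lemma~\ref{lem:round} and \eqref{eq:coco}, the next anchor satisfies
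$$
\E\|g_{\hat F}-g^*\|^2\le2\E\|\hat F-\bar F\|^2+4\E\gap(\bar F)\le21\eps\sqrt{s_r}=\eps s_{r+1}.
$$
In the last phase $s_r\le882$, so $\E\gap(\bar F)\le150\eps$. The three terms of the bound are the costs of steps (1), (3) and (2).

(b) Apply Lemma~\ref{lem:learner} with $g=0$, $\tilde G=0$, $\eta=\eps$ and $T=\lceil B^2\ln|\cA|/\eps^2\rceil$.

(c) Let $L_s$ be the average loss on a sample of size $s=\tO(R(B+1/\alpha)/\eps)$, and let $F$ minimize $L_s$ over $\cK_B$. We have $\ln|\cN|=\tO(R)$, and $|\ell(y,H)-\ell(y,F^*)|\le|H-F^*|=\tO(B)$ for $H\in\cN$. By Lemma~\ref{lem:bernstein} and the AM--GM inequality, with probability $2/3$ all $H\in\cN$ satisfy
$$
L(H)-L(F^*)\le L_s(H)-L_s(F^*)+\tfrac\alpha4\|H-F^*\|^2+\eps.
$$
Take $H=\hat F$ and average over the rounding. Convexity gives $\E L(\hat F)\ge L(F)$, and smoothness gives $\E L_s(\hat F)\le L_s(F)+\eps/2$. Strong convexity gives $\E\|\hat F-F^*\|^2\le2\gap(F)/\alpha+\eps$. Hence $\gap(F)\le\gap(F)/2+2\eps$.
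\end{proof}

\textbf{Remark}. For stumps and $B=1$, the usual Frank--Wolfe analysis of boosting calls for $\Theta(1/\eps)$ steps, each with gradient sums of accuracy $\eps$. Building the summaries of \cite{source} at every step costs $\tO(d\sqrt k/\eps^2)$, against $\tO(d\sqrt k/\eps)$ here. Part (b) is the standard sample bound for $\ell_1$-bounded models. Part (c) is the known $n^{-2/3}$ rate for this class \cite{ki}, with the dependence on $d$ made explicit. In each case, sampling $\lceil B^2/\eps\rceil$ leaves of the output gives a small ensemble in $\cK_B$ and raises the expected loss by at most $\eps/2$.

\subsubsection{Unbounded Weight}

Without the weight constraint there is a further option. If the vector of cell gradients is long, then moving along random combinations of all cells lowers the loss quickly. If it is short, then a small linear sketch recovers it.

\begin{lemma}\label{lem:cs}
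(CountSketch \cite{ccf})
There is a random linear map from $\mathbb R^{\cC}$ to $O(r\log(|\cC|/\delta))$ coordinates, with entries in $\{0,\pm1\}$ and a seed of polylogarithmic length, such that for any fixed $G$, with probability $1-\delta$, every entry of $G$ can be recovered from its image to within $O(\|G\|/\sqrt r)$.
\end{lemma}

\textbf{The protocol}. Start with $F=0$ and $\Delta=B$. Let $r=\tO(B\sqrt{d^h/\eps})$ be sufficiently large. While $\Delta>\eps$, do the following.

\textbf{(1)} Send a rounding $\hat F$ to all nodes. Put $g_0=g_{\hat F}$ and $V_0=0$, and draw $t$ uniformly from $\{0,\ldots,r-1\}$.

\textbf{(2)} For $i=0,\ldots,t-1$, send a seed for $Z=\sum_Q\pm Q$ with fresh $4$-wise independent uniform signs, and set
$$
V_{i+1}=V_i+\frac{\ip{g_i}Z}{\max\{\|Z\|^2,\nu\}}Z,\qquad g_{i+1}=g_0-V_{i+1}.
$$
If $\ip{g_0}{V_{i+1}}\ge8\Delta$, halt and output $F-V_{i+1}/2$.

\textbf{(3)} Write $G_i=(\ip{g_i}Q)_{Q\in\cC}$. Estimate $G_t$ by combining the local sketches of Lemma~\ref{lem:cs}, and run the basic learner with anchor $g_t$. Replace $F$ by $\bar F$ and $\Delta$ by $\Delta/2$.

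If the loop ends without halting, output $F$.

\begin{theorem}\label{thm:free}
Unbounded-weight training can be solved with $\tO(kB\sqrt{d^h/\eps}+dB^2/\eps)$ bits. The bound $|\ell'|\le1$ is needed only at $u=0$, so this includes the unmodified squared loss.
\end{theorem}

\begin{proof}
All scalars sent are polynomially bounded, and the denominator in step (2) is at least $1$. Rounding them to $\tO(1)$ bits therefore changes the estimates below by an arbitrarily small inverse polynomial, which we suppress. All parties use the same rounded coefficients.

Let $\omega=1/(100\lceil\log_2(B/\eps)\rceil)$. We maintain $F\in\cK_B$ and $\gap(F)\le\Delta$, which holds initially. Each phase has four failure events of probability at most $\omega$. The first is that $\|\hat F-F\|^2>\eps/\omega$.

Iteration $i$ of step (2) lowers $\|g_i\|^2$ by at least $\ip{g_i}Z^2/\max\{\|Z\|^2,\nu\}$. With $a_i=\ip{g_0}{V_i}$, we get
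\begin{equation}\label{eq:pursuit}
0\le\|g_0\|^2-\|g_i\|^2=2a_i-\|V_i\|^2.
\end{equation}
By smoothness and \eqref{eq:pursuit},
$$
L(F-V_i/2)\le L(F)-\frac{a_i}2+\frac{\|\hat F-F\|\,\|V_i\|}2+\frac{\|V_i\|^2}8\le L(F)-\frac{a_i}8+\|\hat F-F\|^2.
$$
So if the protocol halts, its output has gap at most $\eps/\omega$.

Next we bound $\|G_t\|$. Given $g_i$, the variable $\ip{g_i}Z$ has second moment $\|G_i\|^2$ and fourth moment at most $3\|G_i\|^4$. By the Paley--Zygmund inequality, its square is at least $\|G_i\|^2/2$ with probability at least $1/12$. Also $\E\|Z\|^2\le\nu$, so $\|Z\|^2>24\nu$ has probability at most $1/24$. Thus with probability at least $1/24$, the iteration lowers $\|g_i\|^2$ by at least $\|G_i\|^2/(48\nu)$.

Imagine running all $r$ iterations, and call $i$ \emph{bad} if it is reached without halting and $\|G_i\|^2>K$. By \eqref{eq:pursuit}, the total decrease before the halting iteration is less than $16\Delta$. The expected number of bad indices is therefore at most $24(768\Delta\nu/K+1)$. For $r\ge48/\omega$ and a suitable $K=O(\Delta\nu/(\omega r))$, the index $t$ is bad with probability at most $\omega$.

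Suppose that step (3) is reached, $t$ is not bad, and the sketch, run with $\delta=\omega$, succeeds. The error on every leaf is then $e=\tO(\sqrt{\Delta\nu}/r)$, and our choice of $r$ gives $4Be\le\omega\Delta/6$. Moreover, \eqref{eq:coco} and \eqref{eq:pursuit} give
$$
\|g_t-g^*\|^2\le3\big(\|V_t\|^2+\|\hat F-F\|^2+2\Delta\big)=O(\Delta/\omega).
$$
With $\eta$ a small multiple of $\omega^2$ and $T=\tO(B^2/\eps)$, Lemma~\ref{lem:learner} gives $\E\gap(\bar F)\le\omega\Delta/2$. So the invariant is preserved except with probability $\omega$.

The output thus has gap at most $\eps/\omega$ with probability $0.96$, and we rescale $\eps$ by a logarithmic factor. An iteration of step (2) costs $\tO(k)$ bits, so a phase costs $\tO(kR+kr+dT)$ bits.
\end{proof}

\section{Lower Bounds}

In this section $y=\pm1$, $U\ge1/\eps$, and the loss is logistic or squared. Both losses can be written as $\ell(y,u)=\ell(y,0)-yu/2+\psi(u)$, with $\psi(u)=\ln\cosh(u/2)$ or $\psi(u)=u^2/4$. The function $\psi$ is even and convex, and
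$$
\min\{u^2,|u|\}/10\le\psi(u)\le u^2/4.
$$
We use the constants
$$
\kappa_0=e^{-2h}/20,\qquad\kappa_1=\min\{4^{-h},1/3200\},\qquad\kappa_2=\kappa_1/32,\qquad\Gamma=\lceil2/\kappa_2\rceil.
$$
Let $\Lambda=A_0\ln(d/\eps)$ and $\eps\le\eps_0$. The constants $A_0$ (large) and $\eps_0$ (small, and chosen last) depend only on $h$.

\subsection{Basic Construction}

We turn a vector held by each node into a dataset, in such a way that a good ensemble reveals the large entries of the average vector.

Let $q=\lfloor d/h\rfloor$. Form $h$ groups of $q$ features, and set the remaining features to zero. An instance consists of a block $b\in\{0,\ldots,m-1\}$, signs $\xi\in\{\pm1\}^{hq}$ and a label $y$. Its features are $x_l=2b+(1+\xi_l)/2$. Write $\chi_T=\prod_{l\in T}\xi_l$.

Let $I^+$ be the set of triples $j=(b,S,l)$, where $S$ contains one feature from each of the first $h-1$ groups and $l$ is a feature of the last group. Fix $M\le q^{h-1}$ of the sets $S$, and let $I\subseteq I^+$ consist of the $D=mMq$ triples that use them. Vectors on $I$ are extended to $I^+$ by zeros. For $J\subseteq I$, let $J_b$ be its part in block $b$.

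Let $\phi_j$ equal $\chi_S\xi_l$ on block $b$ and zero on the other blocks. It is the product, over the $h$ features $a\in S\cup\{l\}$, of
$$
\mathbf 1[x_a\le2b+1]-2\cdot\mathbf 1[x_a\le2b]+\mathbf 1[x_a\le2b-1],
$$
so it is an ensemble of weight at most $4^h$.

Any ensemble $F$ restricts on block $b$ to a multilinear polynomial $F_b(\xi)$ of degree at most $h$. Its \emph{coefficient vector} $c\in\mathbb R^{I^+}$ lists the coefficients of $\chi_S\xi_l$ in $F_b$. Each test is nonconstant on at most one block, so a leaf has at most one nonzero entry, of size $2^{-h}$. Hence $\|c\|_1\le B$ for $F\in\cK_B$.

\textbf{The dataset}. Each participating node $i$ has a vector $z_i\in[-1,1]^I$, and $\bar z$ is their average. Given $\sigma\in\{\pm1\}^I$ and $\rho>0$, put
$$
p_{i,b,l}=\rho\sum_{S:\,j=(b,S,l)\in I}\sigma_jz_{ij}\chi_S,
$$
and let $\tilde p_{i,b,l}$ be its truncation to $[-1,1]$. In the distribution $\cP_i$, the block, the label and the signs of the first $h-1$ groups are independent and uniform. Given these, the signs $\xi_l$ of the last group are independent with means $y\tilde p_{i,b,l}$. In this way each of the $q$ features of the last group carries its own polynomial, and the coefficients can be as large as about $M^{-1/2}$.

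The dataset $\cD_i$ realizes the equal mixture of $\cP_i$ and the uniform distribution on $(b,\xi,y)$. We always take $\rho$ rational and the $z_{ij}$ in a fixed finite set of rationals, so these multisets can have one common size that does not depend on $z$ or $\sigma$. Define $\zeta\in\mathbb R^{I^+}$ by letting $\rho\zeta_j$ be the average over $i$ of $\E_{\cP_i}[y\chi_S\xi_l\mid b]$.

\begin{lemma}\label{lem:encode}
Let $z$ be random, let $J$ be a random $N$-element subset of $I$, and let $\sigma$ be uniform and independent of $(J,z)$. Let $\theta>0$ and $\beta=\rho\theta$, and suppose that
\begin{gather}
m\le1/(2\eps),\qquad2\rho^2M\le1,\qquad M=1\ \text{ or }\ 2\rho^2M\Lambda\le1,\label{eq:c1}\\
\theta^2\ge\eps/(4d),\qquad\beta N\le B,\qquad\eps m/\kappa_2\le\beta^2N\le m,\label{eq:c2}\\
\E\sum_b\Big(\sum_{j\in J_b}z_{ij}\Big)^2\le N+4\theta^2N^2/m\quad\text{for every }i.\label{eq:c3}
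\end{gather}
Then with probability at least $0.98$ both of the following hold. First, $\|\zeta-\sigma\bar z\|\le\theta/\Gamma$, where the product is entrywise. Second, if $\sum_{j\in J}\bar z_j\ge3\theta N/4$, then the coefficient vector of every ensemble with gap at most $\eps$ satisfies
\begin{equation}\label{eq:key}
\frac\rho4\ip c\zeta-\kappa_0\min\{\|c\|^2,\|c\|\}\ge\kappa_2\beta^2N.
\end{equation}
\end{lemma}

\begin{proof}
First we bound the effect of truncation. For fixed $\xi$, Hoeffding's inequality and \eqref{eq:c1} show that $|p_{i,b,l}|>1$ with probability at most $2e^{-\Lambda}$ over $\sigma$. Also $|p_{i,b,l}|\le\rho M$. Bessel's inequality applied to $\tilde p_{i,b,l}-p_{i,b,l}$, and convexity over $i$, give
$$
\E\|\zeta-\sigma\bar z\|^2\le mq\cdot M^2\cdot2e^{-\Lambda}\le2D^2e^{-\Lambda}.
$$
Since $D\le d^h/\eps$, the first claim holds with probability $0.99$ when $A_0$ is large.

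Next we compute the loss. The distribution $\cP_i$ is unchanged when we flip $y$ together with all signs of any one group. Hence $\E_{\cP_i}[y\chi_T\mid b]=0$ unless $T$ meets every group in an odd number of features. For $|T|\le h$, this forces exactly one feature per group. Therefore
\begin{equation}\label{eq:gain}
m\big(L(0)-L(F)\big)=\frac\rho4\ip c\zeta-m\ip{\psi(F)}1.
\end{equation}
On the uniform cube, a polynomial $f$ of degree at most $h$ satisfies $\E|f|\ge e^{-h}(\E f^2)^{1/2}$ \cite[Theorem 9.22]{odonnell}. Let $c_b$ be the part of $c$ in block $b$. Using only the uniform half of the data, Jensen's inequality and Parseval's identity give
$$
m\ip{\psi(F)}1\ge\frac12\sum_b\psi(e^{-h}\|c_b\|)\ge\kappa_0\sum_b\min\{\|c_b\|^2,\|c_b\|\}\ge\kappa_0\min\{\|c\|^2,\|c\|\}.
$$
So the left side of \eqref{eq:key} is at least $m(L(0)-L(F))$.

It remains to exhibit a good member of $\cK_B$. Let $H=\sum_{j\in J}\sigma_j\phi_j$. On block $b$ we have $H=\sum_l\xi_lr_l$, where $r_l=\sum_{S:\,j=(b,S,l)\in J}\sigma_j\chi_S$. Fix $i,b,y$ and the first $h-1$ groups. The second moment of $H$ under $\cP_i$ is then at most $\sum_lr_l^2+(\sum_lr_l\tilde p_{i,b,l})^2$. The products $\sigma_j\chi_S$ are independent uniform signs, so $\E_\sigma\sum_lr_l^2=|J_b|$. Separating the diagonal and off-diagonal terms of $\sum_l r_lp_{i,b,l}$ gives
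$$
\E_\sigma\Big(\sum_lr_lp_{i,b,l}\Big)^2\le\rho^2\Big(\sum_{j\in J_b}z_{ij}\Big)^2+2\rho^2M|J_b|.
$$
Replacing $p$ by $\tilde p$ adds at most $|J_b|^2\cdot2qe^{-\Lambda}\le|J_b|$. Under the uniform distribution, the second moment on block $b$ is exactly $|J_b|$. Summing over blocks and using \eqref{eq:c1}--\eqref{eq:c3},
$$
\E\big[m\|H\|^2\big]\le3N+\rho^2N+4\beta^2N^2/m\le8N.
$$
Thus $m\|H\|^2\le800N$ with probability $0.99$.

If $\sum_J\bar z_j\ge3\theta N/4$, the first claim gives $\sum_J\sigma_j\zeta_j\ge\theta N/2$. The ensemble $\kappa_1\beta H$ has weight at most $\beta N\le B$, so \eqref{eq:gain} gives
$$
m\big(L(0)-L(F^*)\big)\ge\kappa_1\beta^2N/8-200\kappa_1^2\beta^2N\ge2\kappa_2\beta^2N.
$$
Since $\eps m\le\kappa_2\beta^2N$, inequality \eqref{eq:key} follows.
\end{proof}

We need two facts about communication. The first is a version, for signs, of the distributed data processing inequalities of \cite{bgmnw,acst}. We include its short proof.

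\begin{lemma}\label{lem:info}
Let node $i$ hold $z_i\in\{\pm1\}^I$, with all entries $z_{ij}$ independent, and suppose that the entries in the columns $j\in I_0$ are uniform. Let $\Pi$ be the transcript of a deterministic protocol that sends at most $C$ bits. Let $\Pi^j$ be the transcript when the entries of column $j$ have mean $\theta\in[0,1/2]$ instead. Then
$$
\sum_{j\in I_0}\mathrm{KL}(\Pi\,\|\,\Pi^j)\le2\theta^2C,\qquad\sum_{j\in I_0}\E\big(\E[\bar z_j\mid\Pi]\big)^2\le2C/k^2.
$$
\end{lemma}

\begin{proof}
For $j\in I_0$ let $\mu_{ij}=\E[z_{ij}\mid\Pi]$. Pinsker's inequality bounds $\E\mu_{ij}^2$ by twice the mutual information between $z_{ij}$ and $\Pi$. By independence, these informations sum to at most the entropy of $\Pi$. Hence $\sum_{i,j}\E\mu_{ij}^2\le2C$.

The inputs consistent with a transcript form a product set, so $z_1,\ldots,z_k$ are independent given $\Pi$. The likelihood ratio of $\Pi^j$ to $\Pi$ is therefore $\E[\prod_i(1+\theta z_{ij})\mid\Pi]=\prod_i(1+\theta\mu_{ij})$. The first bound follows from $\E\mu_{ij}=0$ and $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$. The second follows because $\E\mu_{ij}\mu_{i'j}=\E z_{ij}z_{i'j}=0$ for $i\ne i'$.
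\end{proof}

\begin{lemma}\label{lem:gap}
(Gap-$\ell_\infty$ \cite{bjks})
Two parties hold $u,v\in\{0,\ldots,\Gamma\}^n$. Any randomized protocol that distinguishes $\|u-v\|_\infty\le1$ from $\|u-v\|_\infty=\Gamma$ with error at most $1/10$ sends $\Omega(n/\Gamma^2)$ bits.
\end{lemma}

\subsection{Bounded Weight}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $\eps\le\eps_0$ and $1\le B^2\le\min\{kd^{h-1},\eps_0d^h/\eps\}$. Every randomized protocol for bounded-weight training sends
$$
\tOm\left(\frac{dB}\eps\sqrt\Psi\right)\ \text{bits},\qquad\text{where }\Psi=\min\left\{kd^{h-1},\ \frac{d^h}\eps,\ \frac{B^2}{\eps^2}\right\}.
$$
\end{theorem}

\begin{proof}
By leaving nodes empty we may assume $k\le d/\eps$. This preserves the hypotheses and changes $\Psi$ by at most a factor of two. Let $C$ be the cost of the protocol.

\textbf{Parameters}. Let $A_1$ be a large constant, and let $\beta$ be the largest integer power of two not exceeding
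$$
\max\left\{\frac{\kappa_0}{2\sqrt{kd^{h-1}}},\ A_1\sqrt{\frac\eps{d^h}},\ \frac{A_1\eps}B\right\}.
$$
Then $1/\beta=\Theta(\sqrt\Psi)$, and $\beta B\le\kappa_0/2$ when $\eps_0$ is small. Put
$$
N=\lfloor B/\beta\rfloor,\qquad m=\lfloor\kappa_2\beta^2N/\eps\rfloor,\qquad M=\min\big\{q^{h-1},\max\{1,\lfloor1/(8\beta^2\Lambda)\rfloor\}\big\}.
$$
Let $\theta_0$ be the least integer power of two with $\theta_0^2\ge\max\{2\beta^2M\Lambda,\Lambda/k\}$, and put $\theta=\min\{\theta_0,1/2\}$ and $\rho=\beta/\theta$. We have $B\le2\beta N$, and $m\ge1$ when $A_1$ is large. Conditions \eqref{eq:c1} and \eqref{eq:c2} follow from these definitions.

Either $M=q^{h-1}$ or $\beta^2M\ge1/(16\Lambda)$. This has two consequences. First, the ratio $N/D\le2\eps/(\kappa_2\beta^2Mq)$ is $O(1/A_1^2)$ in the former case and $O(\eps\Lambda/q)$ in the latter. So we can make it smaller than any prescribed constant. Second, in both cases $1/k=\tO(\beta^2M)$, and hence $\theta^2=\tO(\beta^2M)$. As $m=\Theta(\beta B/\eps)$,
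$$
D/\theta^2=\tOm(mq/\beta^2)=\tOm(dB\sqrt\Psi/\eps).
$$
It now suffices to prove $C=\Omega(D/\theta^2)$.

\textbf{What the output reveals}. Take $\sigma$ from public randomness. From the coefficient vector of the output, define scores $w_j=\min\{1,|c_j|/\beta\}$, and put $w=0$ if the output is not in $\cK_B$. Then $\sum_jw_j\le2N$ always. Let $J^+=\{j:|\bar z_j|>\theta/\Gamma\}$ and $W=\sum_{j\in J^+}w_j$. The two input distributions below satisfy \eqref{eq:c3} and, with probability $0.99$,
\begin{equation}\label{eq:planted}
|\bar z_j|\le2\theta\ \text{ for all }j,\qquad\bar z_j\ge3\theta/4\ \text{ for }j\in J.
\end{equation}
With probability at least $0.6$, the protocol succeeds and both \eqref{eq:planted} and the conclusions of Lemma~\ref{lem:encode} hold. We claim that $W\ge\kappa_3N$ on this event, for a constant $\kappa_3>0$ depending only on $\kappa_0$ and $\kappa_2$.

Indeed, $|\zeta_j|\le4\theta$ everywhere, and $|\zeta_j|\le2\theta/\Gamma$ outside $J^+$. The entries outside $J^+$ contribute at most $\beta B/(2\Gamma)\le\kappa_2\beta^2N/2$ to the first term of \eqref{eq:key}, so $\sum_{J^+}|c_j|\ge\kappa_2\beta N/2$. Inequality \eqref{eq:key} also gives $\kappa_0\min\{\|c\|^2,\|c\|\}\le\beta B\le\kappa_0/2$. Hence $\|c\|<1$ and $\|c\|^2\le2\beta^2N/\kappa_0$. At most $W$ entries in $J^+$ have $|c_j|>\beta$, and the Cauchy--Schwarz inequality on those entries gives
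$$
\kappa_2N/2\le\sum_{j\in J^+}|c_j|/\beta\le W+\sqrt{2WN/\kappa_0}.
$$
This proves the claim.

\textbf{Case $\theta<1/2$}. Let $J$ be a uniform $N$-element subset of $I$. Given $J$, all $k$ nodes receive independent signs $z_{ij}$, with mean $\theta$ for $j\in J$ and mean zero otherwise. Two distinct random elements of $I$ share a block with probability at most $1/m$, which gives \eqref{eq:c3}. Since $k\theta^2\ge\Lambda$, Hoeffding's inequality shows that with probability $0.99$ every $\bar z_j$ is within $\theta/\Gamma$ of its mean. In that case \eqref{eq:planted} holds and $J^+=J$. Thus $\E\sum_{j\in J}w_j\ge\kappa_3N/2$.

Generate $J$ as $J'\cup\{j\}$, where $J'$ is a uniform set of size $N-1$ and $j$ is uniform outside $J'$. The expected score of $j$ is at least $\kappa_3/2$. If only the columns in $J'$ are biased, its expected score is at most $2N/(D-N+1)\le\kappa_3/4$. Apply Lemma~\ref{lem:info} for each fixed $J'$, $\sigma$ and choice of the protocol's coins. Pinsker's and Jensen's inequalities then give
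$$
\kappa_3/4\le\sqrt{\theta^2C/(D-N+1)},
$$
so $C=\Omega(D/\theta^2)$.

\textbf{Case $\theta=1/2$}. Only two nodes participate. Take an input $(u,v)$ of Lemma~\ref{lem:gap} with $n=D-N+1$. The parties append $N-1$ padding coordinates equal to $(\Gamma,0)$, apply a public random permutation, and run the protocol with $z_1=u/\Gamma$ and $z_2=-v/\Gamma$. Here $J^+=\{j:|u_j-v_j|\ge2\}$. They then select each coordinate $j$ independently with probability $w_j$ and exchange the selected entries. They accept if a selected coordinate outside the padding lies in $J^+$. The expected cost is $O(C+N)$, and they never accept when $\|u-v\|_\infty\le1$.

Otherwise some coordinate $j_0$ equals $(\Gamma,0)$ or $(0,\Gamma)$. By also running the reduction with the roles exchanged, we may assume the former. Let $J$ consist of the positions of $j_0$ and the padding. It is a uniform $N$-element subset, so \eqref{eq:c3} and \eqref{eq:planted} hold. Given the permuted input, $J$, $\sigma$ and the protocol's coins, the scores are fixed and the position of $j_0$ is uniform in $J$. The parties therefore accept with conditional probability
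$$
1-\Big(1-\frac1N\sum_{j\in J}w_j\Big)\prod_{j\in J^+\setminus J}(1-w_j)\ge1-e^{-W/N}.
$$
By the claim, they accept with probability $\Omega(1)$. A constant number of repetitions, truncated by Markov's inequality, solves the problem of Lemma~\ref{lem:gap}. Thus $C+N=\Omega(D)$. Since $N/D$ is small, $C=\Omega(D)$.
\end{proof}

\begin{corollary}\label{cor:main}
For the logistic or squared loss, $B=1$, $k\ge2$, $d\ge h$, $\eps\le\eps_0$ and $U\ge1/\eps$, the communication complexity of bounded-weight training is
$$
\tilde\Theta\left(\min\left\{\frac{\sqrt k\,d^{(h+1)/2}}\eps,\ \frac{d^{(h+2)/2}}{\eps^{3/2}},\ \frac d{\eps^2}\right\}\right).
$$
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. The first expression is at most the second exactly when $k\le d/\eps$, and then it dominates the other two terms of Theorem~\ref{thm:upper}(a). Both losses are $\frac16$-strongly convex on $[-1,1]$, so parts (c) and (b) give the second and third expressions.
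\end{proof}

\textbf{Remark}. For the logistic loss and $k\le d/\eps$, parts (a) and (b) match Theorem~\ref{thm:lower} for every $B$ that it allows. We do not determine the dependence on $B$ outside this range.

\subsection{Unbounded Weight}

\begin{theorem}\label{thm:freelower}
Let $B=1$ and $d^h\le\eps_0/\eps$. Every randomized protocol for unbounded-weight training sends $\tOm\big(\min\{k,d/\eps\}\sqrt{d^h/\eps}\big)$ bits.
\end{theorem}

\begin{proof}
By leaving nodes empty, at the loss of a logarithmic factor, we may assume that $k$ is odd and $k\le\kappa_2q/(24\eps\Lambda)$. Let $\beta$ be an integer power of two with $\eps\le\kappa_2\beta^2q^h\le4\eps$. Put $M=q^{h-1}$, $m=\lfloor1/(\beta q^h)\rfloor\ge1$ and $J=I$. Then $N=D=\Theta(\sqrt{d^h/\eps})$, which exceeds any prescribed constant when $\eps_0$ is small.

Node $i$ receives a uniform $t_i\in\{\pm1\}^I$. Define $\sigma_j=\operatorname{sign}(\bar t_j)$ and $z_{ij}=\sigma_jt_{ij}$. The node can build its dataset, which depends only on the products $\sigma_jz_{ij}=t_{ij}$. The vector $\sigma$ is uniform and independent of $z$. The columns of $z$ are independent, and each entry has mean $\theta=\E|\bar t_j|\in[1/\sqrt{3k},1/\sqrt k]$. With $\rho=\beta/\theta$ we have $2\rho^2M\Lambda\le24k\eps\Lambda/(\kappa_2q)\le1$, and \eqref{eq:c1}--\eqref{eq:c3} hold. Chebyshev's inequality gives $\sum_j\bar z_j\ge3\theta N/4$ with probability $0.99$.

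With probability at least $1/2$, the output therefore satisfies \eqref{eq:key} and $\|\zeta-\bar t\|\le\theta/\Gamma$. Let $v=c/\|c\|$, or $v=0$ if $c=0$. Dividing \eqref{eq:key} by $\|c\|$ and using $\beta^2N\le1$, we get
$$
\frac\rho4\ip v\zeta\ge\min\big\{\kappa_0,\,2\sqrt{\kappa_0\kappa_2\beta^2N}\big\}=\Omega(\beta\sqrt N).
$$
Hence $\E|\ip v{\bar t}|=\Omega(\sqrt{N/k})$.

Lemma~\ref{lem:info} uses only the product structure of transcripts, so it applies when all nodes see all messages and coins. Let each node append $\ip v{t_i}$, rounded to a multiple of $1/k$. If the protocol has cost $C$, the new transcript $\Pi$ has $C'=C+O(k\log(kN))$ bits. It determines a vector $v'=\pm v$ with $\ip{v'}{\bar t}\ge|\ip v{\bar t}|-1/k$. Applying Lemma~\ref{lem:info} for each choice of coins gives
$$
\Omega(\sqrt{N/k})\le\E\ip{v'}{\bar t}\le\E\big\|\E[\bar t\mid\Pi]\big\|\le\sqrt{2C'}/k.
$$
So $C'=\Omega(kN)$. Since $\log(kN)$ is a small fraction of $N$, also $C=\Omega(kN)$.
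\end{proof}

\textbf{Remark}. Theorems~\ref{thm:free} and \ref{thm:upper}(c) match this bound whenever $k\ge d^{1-h/2}/\sqrt\eps$. The unbounded-weight complexity for smaller $k$, or for $d^h>\eps_0/\eps$, remains open. For constant $d$ and $k=\eps^{-1/2}$, training takes $\tilde\Theta(\eps^{-5/4})$ bits with the weight constraint and $\tilde\Theta(\eps^{-1})$ bits without it.

\begin{thebibliography}{99}
\small

\bibitem{friedman} J. Friedman. Greedy function approximation: a gradient boosting machine. \emph{Annals of Statistics}, 2001.

\bibitem{source} Ziyue Huang and K. Yi. Communication-efficient weighted sampling and quantile summary for GBDT. arXiv preprint, 2019.

\bibitem{rosset} S. Rosset, J. Zhu, and T. Hastie. Boosting as a regularized path to a maximum margin classifier. \emph{JMLR}, 2004.

\bibitem{ki} D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.

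\bibitem{xgboost} T. Chen and C. Guestrin. XGBoost: a scalable tree boosting system. In \emph{KDD}, 2016.

\bibitem{lightgbm} G. Ke et al. LightGBM: a highly efficient gradient boosting decision tree. In \emph{NIPS}, 2017.

\bibitem{meng} Q. Meng et al. A communication-efficient parallel algorithm for decision tree. In \emph{NIPS}, 2016.

\bibitem{hwyl} Zengfeng Huang, L. Wang, K. Yi, and Y. Liu. Sampling based algorithms for quantile computation in sensor networks. In \emph{SIGMOD}, 2011.

\bibitem{wz} D. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In \emph{STOC}, 2012.

\bibitem{tavu} H. Ta and H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.

\bibitem{hy} Zengfeng Huang and K. Yi. The communication complexity of distributed $\eps$-approximations. In \emph{FOCS}, 2014.

\bibitem{balcan} M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. In \emph{COLT}, 2012.

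\bibitem{cbc} S.-T. Chen, M.-F. Balcan, and D. H. Chau. Communication efficient distributed agnostic boosting. In \emph{AISTATS}, 2016.

\bibitem{kane} D. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. In \emph{COLT}, 2019.

\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.

\bibitem{adfs} J. Acharya, C. De Sa, D. Foster, and K. Sridharan. Distributed learning with sublinear communication. In \emph{ICML}, 2019.

\bibitem{liberty} E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In \emph{PODS}, 2016.

\bibitem{dagan} Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In \emph{COLT}, 2018.

\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.

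\bibitem{dsvrg} J. Lee, Q. Lin, T. Ma, and T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. \emph{JMLR}, 2017.

\bibitem{edsl} J. Wang, M. Kolar, N. Srebro, and T. Zhang. Efficient distributed learning with sparsity. In \emph{ICML}, 2017.

\bibitem{rs} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.

\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem{ns} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 2017.

\bibitem{ccf} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

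\bibitem{acst} J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. In \emph{NeurIPS}, 2023.

\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{JCSS}, 2004.

\end{thebibliography}

\end{document}
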